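# Asymptotic Mean Square Error of Winograd Convolution under Independent Roundings: The Limits of Summation Order, and a Chain Algorithm that Beats Mixed Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barabasz, Anderson, Soodhalter and Gregg reduce the floating point (FP) error of Winograd convolution by summing its linear transforms along Huffman trees, or by computing them in higher precision. We determine how far these methods can go. Our setting is the first-order mean square error with independent roundings, independent centred data, exact constants, a fixed kernel size and $n\to\infty$ real points. We measure error in units of the part caused by the general multiplications.

For points closed under negation whose error is at most exponential, the best summation trees give $\frac12\log_2 n+O(1)$. On an explicit family of such points the Huffman order gives $\Theta(n^{3/2})$, which is within a constant factor of the worst order. Mixed precision gives at least $3$. We then construct an evaluation that gives at most $5/2+o(1)$ for every set of points. It uses only working precision with fused multiply-add, and needs $O(n)$ more operations than dense evaluation. The same ratios hold in two dimensions, where the bound $5/2+o(1)$ also survives rounding of the constants.

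## 1. Motivation

Winograd convolution, in the Toom-Cook form used in deep neural networks [2], computes $m$ outputs for a kernel of size $r$ with only $n=m+r-1$ general multiplications. It transforms the kernel and the input, multiplies the results pairwise, and transforms the products back. The price is an FP error that grows exponentially with $n$.

Barabasz, Anderson, Soodhalter and Gregg [1] bound this error by a product in which one factor depends on the sampling points and another on how the transforms are evaluated. They propose two ways to reduce the second factor. The first is a *canonical order*, which sums each row along a Huffman tree built on the absolute values of its coefficients. The second is *mixed precision*, which computes the transforms in a wider format. In their experiments the first gains 12–14% at no cost, and the second gains about a third at a significant cost.

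This leaves three questions. Is the canonical order always close to the best order? Can some order match mixed precision? Is mixed precision the best that can be done? We show that, asymptotically, all three answers are no.

We work with the first-order mean square error $\mathcal E$, for independent roundings, independent centred data and exact constants (Section 3). The kernel size is fixed and $n\to\infty$. Let $W$ be the part of $\mathcal E$ caused by rounding the $n$ general multiplications.

| Evaluation of the transforms | $\mathcal E/W$ | Points |
|---|---|---|
| Any linear programs | $\ge 1$ | all |
| Chain algorithm, with fused multiply-add | $\le 5/2+o(1)$ | all |
| Mixed precision, however wide | $\ge 3$ | all |
| Best summation trees | $\frac12\log_2 n+O(1)$ | closed under negation, $W\le e^{O(n)}$ |
| Canonical Huffman order | $\Theta(n^{3/2})$ | an explicit family of the preceding kind |

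Our contributions are the following.

- We prove that, for every set of real points, the terms belonging to neighbouring points nearly telescope (Theorem 2).
- We use this to build the chain algorithm, which needs no wider format and is asymptotically more accurate than mixed precision (Theorem 3).
- We find the error of the best summation trees to within an additive $O(W)$, for the symmetric points in the table (Theorem 4).
- We give points, closed under negation and reciprocals, on which the canonical order is as bad as the worst order up to a constant factor, however ties are broken (Theorem 5).

These results concern the evaluation of the transforms. They do not change the exponential growth of $W$.

## 2. Toom-Cook Algorithm

We compute $s_q=\sum_{j=0}^{r-1}h_jx_{q+j}$ for $0\le q<m$, where $r\ge2$ is fixed. The letters $C$ and $c$ denote positive constants. Unless stated otherwise, they and all asymptotic estimates depend only on $r$, and not on the points.

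We identify a polynomial in $z$ with its vector of coefficients. The Euclidean norm of a vector or tensor is $\|\cdot\|$. Thus $\|P\|^2$ is the mean of $|P|^2$ on the unit circle, and we write $\|P\|_\infty$ for the maximum of $|P|$ there.

### 2.1 Linear Transform Matrix Construction

Write the $n$ distinct points of $\mathbb R\cup\{\infty\}$ as $p_k=\tan\varphi_k$, with $\varphi_1<\dots<\varphi_n<\varphi_1+\pi$. Extend the labels by $\varphi_{k+n}=\varphi_k+\pi$. Allowing the point $\infty$ covers the modified algorithm of [1]. Put

$$e_d(\varphi)=\big(\cos^{d-1-j}\varphi\,\sin^j\varphi\big)_{0\le j<d},\qquad f_k(z)=z\cos\varphi_k-\sin\varphi_k,$$

$$M(z)=\kappa\prod_{k=1}^nf_k(z),\qquad \mu(\varphi)=\kappa\prod_{k=1}^n\sin(\varphi-\varphi_k)=\cos^n\varphi\;M(\tan\varphi),$$

where $\kappa>0$ is chosen so that $\|M\|=1$. The columns of the output transform $A^T$, the rows of the kernel transform $G$ and the rows of the input transform $B^T$ are

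$$a_k=\frac{e_m(\varphi_k)}{\mu'(\varphi_k)},\qquad g_k=e_r(\varphi_k),\qquad b_k=\frac{M}{f_k}.$$

For a polynomial $P$ of degree less than $n$, let $\tilde P(\varphi)=\cos^{n-1}\varphi\,P(\tan\varphi)$. Lagrange's formula reads

$$P=\sum_{k=1}^n\frac{\tilde P(\varphi_k)}{\mu'(\varphi_k)}\,b_k. \tag{1}$$

Taking $P=z^{q+j}$ gives the algorithm

$$s=\sum_{k=1}^n a_k\,(g_k\cdot h)(b_k\cdot x)=A^T(Gh\odot B^Tx).$$

The matrices of [1] are obtained by rescaling $a_k$, $g_k$, $b_k$ with three factors whose product is one. This does not affect the quantities

$$w_k=\|a_k\|^2\|g_k\|^2\|b_k\|^2,\qquad W=\sum_{k=1}^nw_k .$$

We also use the *mirror symmetry* $\varphi\mapsto\pi/2-\varphi$. It replaces each point by its reciprocal, reverses the vectors $a_k,g_k,b_k$ up to sign, and preserves $w_k$.

## 3. Error in Toom-Cook Convolution

### 3.1 FP Error

The entries of $h$ and $x$ are independent, with mean zero and variance one. Up to scale, this includes the test data of [1].

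Each FP operation multiplies its exact result by $1+\delta$. The variables $\delta$ have mean zero and variance $\varepsilon^2$, and are independent of each other and of the data. A fused multiply-add (FMA) is one operation. The constants of the algorithm are exact; we return to this assumption in Section 5.2.

Expand the error to first order in the $\delta$'s. Its expected squared norm is $\varepsilon^2\mathcal E$, where

$$\mathcal E=\sum_v\mathbb E\big[\,v^2\,\|\partial s/\partial v\|^2\,\big] \tag{2}$$

and $v$ runs over the exact results of all operations.

### 3.2 Components of the Error

A *linear program* for a transform is a fixed sequence of additions, subtractions and multiplications by constants, possibly fused. For such programs the terms of (2) have a simple form.

- In the input transform, $v=u\cdot x$ for some vector $u$, and $\partial s/\partial v=Sh$ for some matrix $S$. We call $S$ the *sensitivity*. The contribution is $\|u\|^2\|S\|^2$. The kernel transform is the same with $h$ and $x$ exchanged.
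- In the output transform, $v$ is a bilinear form in $h$ and $x$, and $\mathbb E v^2$ is the squared norm of its matrix.
- The $k$th general multiplication contributes $w_k$.

Hence $\mathcal E\ge W$ for all linear programs.

The mixed-precision algorithm of [1] rounds each of $g_k\cdot h$, $b_k\cdot x$ and their product to working precision. Each of these roundings contributes $w_k$. So it has $\mathcal E\ge3W$, even if its transforms are exact.

### 3.3 Two Dimensions

In two dimensions each transform is applied first to columns and then to rows. The general multiplications now contribute $W^2$, and mixed precision gives at least $3W^2$.

**Theorem 1.** *In the model of Section 3.1, if three linear programs have error $\mathcal E$ in one dimension, their nested form has error*

$$\mathcal E_{2D}=W^2+(W+mr)(\mathcal E-W).$$

*Proof.* Consider an operation of one of the programs that contributes $e$ in one dimension. It has copies in both passes, and each copy contributes $e$ times a factor coming from the other direction.

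In the pass adjacent to the Hadamard product there is one copy for each point $k$, with factor $w_k$. These factors sum to $W$.

In the other pass there is one copy for each kernel, input or output index. Its factor is the squared norm of the corresponding slice of the convolution tensor $T=\sum_ka_k\otimes g_k\otimes b_k$. These factors sum to $\|T\|^2=mr$. ∎

Lemma 2 below shows that $mr/W$ is exponentially small. So every ratio in the table of Section 1 also holds for $\mathcal E_{2D}/W^2$.

## 4. Cancellation between Neighbouring Points

Put $\tau=(\ln n)^2/n$. *Gap $k$* is the interval $(\varphi_k,\varphi_{k+1})$. It is *short* if its length is at most $2\tau$, and *long* otherwise. A quantity is *negligible* if it is $O(n^{-j}\sqrt W)$ for every fixed $j$. We write $\approx$ for equality up to a negligible term.

We first show that the rows of $G$ and $B^T$ change little across a short gap.

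**Lemma 1.** *If $P$ has degree at most $n$ and only real zeros, then $\|P\|_\infty\le Cn^{1/4}\|P\|$. Moreover $c\le\|g_k\|\le C$ and $c\le\|b_k\|\le C\sqrt n$. If gap $k$ is short, then*

$$\|g_{k+1}-g_k\|\le C\tau\|g_k\|,\qquad \|b_{k+1}-b_k\|\le C\sqrt n\,\tau\|b_k\|.$$

*Proof.* Let $N=\deg P\ge1$ and $y=\sin^2(\vartheta/2)$. For real $p$,

$$|e^{i\vartheta}-p|^2=(1-p)^2(1-y)+(1+p)^2y.$$

So $|P(e^{i\vartheta})|^2$ is a nonnegative combination of the functions $y^j(1-y)^{N-j}$. Such a function has maximum $j^j(N-j)^{N-j}/N^N$, and its mean over $\vartheta$ is $\Gamma(j+\frac12)\Gamma(N-j+\frac12)/(\pi N!)$. By Stirling's formula the maximum is at most $C\sqrt N$ times the mean. This proves the first claim.

On the circle, $1-|\cos\vartheta|\le|f_k|^2\le2$. By the first claim, for small enough $c$ the set where $1-|\cos\vartheta|\le c/n$ carries at most half of $\|P\|^2$. Hence

$$\|P\|\le C\sqrt n\,\|f_kP\|. \tag{3}$$

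Since $f_kb_k=M$ has norm one, the bounds on $\|b_k\|$ follow.

Next, $b_{k+1}-b_k=(f_k-f_{k+1})\,b_k/f_{k+1}$, and $\|f_k-f_{k+1}\|_\infty\le4\tau$ for a short gap. Applying (3) to $b_k/f_{k+1}$ gives the last inequality. The claims about $g_k$ hold because $e_r$ is a fixed smooth periodic curve that avoids the origin. ∎

**Lemma 2.** *For large $n$ we have $W\ge e^{cn}$. If $|\operatorname{Im}\varphi|\le\tau$ and $\varphi$ is at distance at least $\tau$ from every $\varphi_k$, then $\|e_m(\varphi)\|/|\mu(\varphi)|$ is negligible.*

*Proof.* Let $t=\xi+iy$, with $|t|\le1$, be different from all the points. Let $d$ be the distance from $\xi$ to the finite points, so that $\Delta=\sqrt{d^2+y^2}$ is the distance from $t$ to them. Let $N=\lfloor(n-1)/2\rfloor$, let $T_N$ be the Chebyshev polynomial, and put

$$P(p)=T_N\!\left(1+\frac{d^2-(p-\xi)^2}{8}\right).$$

Then $P(t)=T_N(1+\Delta^2/8)\ge\frac12(1+\Delta/2)^N$.

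For real $p$ with $|p-\xi|\ge d$, the argument of $T_N$ is at most $1$. If it is at least $-1$, then $|P(p)|\le1$. Otherwise $|P(p)|\le((p-\xi)^2/4)^N$. In both cases $|P(p)|\le\max(1,|p|)^{n-1}$. Passing to the limit for the point $\infty$, and using Lemma 1, we get

$$|\tilde P(\varphi_k)/\mu'(\varphi_k)|\le\|a_k\|\le C\sqrt W.$$

Now (1) gives

$$\frac1{|M(t)|}\le C\sqrt W\,(1+\Delta/2)^{-N}\sum_{k=1}^n\frac1{|f_k(t)|}. \tag{4}$$

For $t=i$ we have $\Delta\ge1$, $|f_k(t)|=1$ and $|M(t)|\le\sqrt{n+1}$. This proves $W\ge e^{cn}$.

For the second claim, periodicity and mirror symmetry let us assume $|\operatorname{Re}\varphi|\le\pi/4$. Then $t=\tan\varphi$ has $|t|\le1$, and $\|e_m(\varphi)\|/|\mu(\varphi)|\le C\sqrt n/|M(t)|$. Also

$$|t-p_k|\ge|f_k(t)|=\frac{|\sin(\varphi-\varphi_k)|}{|\cos\varphi|}\ge\frac\tau2.$$

So the right side of (4) is at most $Cn^2e^{-c\ln^2n}\sqrt W$. ∎

To each transform we attach tensors $R_k$, weights $\sigma_k$ and a sign $\omega$.

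| Transform | $R_k$ | $\sigma_k$ | $\omega$ |
|---|---|---|---|
| kernel | $a_k\otimes b_k$ | $\lVert g_k\rVert$ | $(-1)^{r-1}$ |
| input | $a_k\otimes g_k$ | $\lVert b_k\rVert$ | $-1$ |
| output | $a_k\otimes g_k\otimes b_k$ | $1$ | $1$ |

In each case $\sigma_k^2\|R_k\|^2=w_k$ and $R_{k+n}=\omega R_k$. The next theorem says that a sum of consecutive $R_k$ reduces to two boundary terms, no matter how many terms it has or how irregular the points are.

**Theorem 2.** *Fix $r$ and let $n\to\infty$, with arbitrary points. For each of the three sequences there are tensors $\Phi_k$, with $\Phi_{k+n}=\omega\Phi_k$ and with $\Phi_k=0$ when gap $k$ is long, such that*

- *(a) $R_k\approx\Phi_k-\Phi_{k-1}$;*
- *(b) $\sum_{k=1}^n\sigma_k^2\|\Phi_{k-1}\|^2\le(\frac12+o(1))W$.*

*Moreover, there are a shift of the labels and a number $\alpha\in[0,1]$, common to the three sequences, such that*

- *(c) $Z=\Phi_0-\alpha R_0$ satisfies $n\max_k\sigma_k^2\,\|Z\|^2=O(n^{-1/3})W$, and either $\alpha=1$ or $w_0=o(W)$.*

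The proof is in Appendix A.

## 5. Chain Algorithm

The algorithm visits the points in their order around the projective line. It obtains each transformed value from the previous one by adding a correction. A rounding error is therefore inherited by all later values, and by Theorem 2 its effects on the output mostly cancel.

> **Algorithm 1: Chain evaluation.** The labels and $\alpha$ are those of Theorem 2(c). All constants, including the differences $u_k-u_{k-1}$, are prepared in advance. Dot products use pairwise summation.
>
> 1. For $(u,v)=(g,h)$ and for $(u,v)=(b,x)$, with the corresponding sign $\omega$:
>    - set $y_0\leftarrow u_0\cdot v$;
>    - for $k=1,\dots,n$, set $y_k\leftarrow y_{k-1}+(u_k-u_{k-1})\cdot v$;
>    - if $\alpha\ne1$, set $y_0\leftarrow\alpha y_0+(1-\alpha)\omega y_n$.
> 2. For $k=0,\dots,n-1$, let $\pi_k$ be the product of the two values $y_k$.
> 3. For each output $q$:
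>    - set $s_q\leftarrow(\alpha a_{0q})\pi_0$;
>    - for $k=1,\dots,n-1$, set $s_q\leftarrow s_q+a_{kq}\pi_k$ by one FMA;
>    - set $s_q\leftarrow s_q+((1-\alpha)a_{0q})\pi_0$ by one FMA.

Since $u_n=\omega u_0$, the algorithm is correct in exact arithmetic. It performs the same number of additions and multiplications as three dense matrix-vector products and the Hadamard product, plus $O(n)$.

### 5.1 Chain Algorithm Error Analysis

**Theorem 3.** *Fix $r$ and let $n\to\infty$. In the model of Section 3.1, for every set of $n$ points in $\mathbb R\cup\{\infty\}$, Algorithm 1 has*

$$\mathcal E\le\left(\tfrac52+o(1)\right)W.$$

*Without FMA it has $\mathcal E\le(\frac72+o(1))W$.*

*Proof.* Step 2 contributes $W$. We show that each transform contributes at most $(\frac12+o(1))W$.

*Kernel and input transforms.* Here $\sigma_k=\|u_k\|$. For $1\le k\le n$, an error in $y_k$ is passed on to $y_{k+1},\dots,y_n$. By Theorem 2(a) its sensitivity is

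$$S_k=\sum_{j=k}^{n-1}R_j+(1-\alpha)R_n\approx\Phi_n-\alpha R_n-\Phi_{k-1}=\omega Z-\Phi_{k-1}.$$

The sensitivity of the initial value $y_0$ is $\alpha R_0+S_1\approx(\omega-1)Z$.

The additions that form $y_1,\dots,y_n$ contribute $\sum_k\sigma_k^2\|S_k\|^2$. By (b), (c) and the triangle inequality, this is at most $(\frac12+o(1))W$.

The $k$th dot product contributes at most $(1+\lceil\log_2n\rceil)\|u_k-u_{k-1}\|^2\|S_k\|^2$. The tensor $\Phi_{k-1}$ vanishes unless gap $k-1$ is short, and in that case Lemma 1 applies. So all the dot products, including the initial one, contribute at most

$$C\log n\,\Big(n\tau^2\sum_k\sigma_k^2\|\Phi_{k-1}\|^2+n\max_k\sigma_k^2\|Z\|^2\Big)+o(W)=o(W).$$

The last line of step 1 is executed only if $\alpha\neq1$. It then contributes at most $3w_0=o(W)$.

*Output transform.* For $0\le k<n$, the $k$th partial sums of all the outputs together form the tensor

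$$\alpha R_0+R_1+\dots+R_k\approx\Phi_k-Z.$$

By (b) and (c) they contribute at most $(\frac12+o(1))W$. The final values contribute $mr=o(W)$. Without FMA, the multiplications by constants add at most $W$. ∎

### 5.2 Chain Algorithm versus Mixed Precision

With FMA, the chain algorithm has at most $5/6+o(1)$ times the mean square error of mixed precision. No linear programs can improve on it by more than a factor $5/2+o(1)$.

Mixed precision also stores its constants more accurately, and so far we have ignored this. In one dimension it matters, because rounding the entries of $A^T$ can cause an error comparable to those counted above. In two dimensions it does not.

**Corollary 1.** *Fix $r$ and let $n\to\infty$. In the model of Section 3.1, the nested form of Algorithm 1 with FMA has $\mathcal E_{2D}\le(\frac52+o(1))W^2$. This remains true if each constant is stored with an arbitrary relative error $O(\varepsilon)$, provided that the same stored value is used in every row and column.*

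*Proof.* The first claim follows from Theorems 1 and 3.

With the stored constants and exact arithmetic, the one-dimensional algorithm computes a tensor $T+\delta T$. There are $O(n^2)$ constants. By Lemma 1 and the bound $\|R_k\|\le C\sqrt W$, each changes $T$ by at most $\varepsilon n^{O(1)}\sqrt W$ to first order.

The nested algorithm computes $(T+\delta T)\otimes(T+\delta T)$. To first order this differs from $T\otimes T$ by at most

$$2\|T\|\,\|\delta T\|\le\varepsilon n^{O(1)}\sqrt W,$$

which is $o(\varepsilon W)$ by Lemma 2. The triangle inequality completes the proof. ∎

## 6. Orders of Evaluation

A *tree evaluation* computes each entry of each transform separately, by adding its nonzero terms along a fixed binary tree. Different rows may use different trees. The lower bounds in this section count only the additions, so they also hold with FMA, or when multiplications by constants are exact.

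### 6.1 The Best Summation Order

Symmetry under negation is one of the criteria for good points in [1]. Under this symmetry, no choice of trees comes within a constant factor of mixed precision.

**Theorem 4.** *Fix $r$ and $\Lambda>1$. Suppose that the $n$ points are closed under negation and that $W\le\Lambda^n$. In the model of Section 3.1, the least error of a tree evaluation is*

$$\mathcal E=\left(\tfrac12\log_2n+O(1)\right)W,$$

*where the implied constant depends only on $r$ and $\Lambda$.*

*Proof.* We may assume that $n$ is large. Let $H_k$ be the entropy, in bits, of the distribution $(b_{kj}^2/\|b_k\|^2)_j$. The additions in row $k$ of $B^T$ contribute $w_k$ times the mean leaf depth under this distribution. The least possible mean depth lies between $H_k$ and $H_k+1$ [20]. We claim that $H_k=\frac12\log_2n+O(1)$.

*Lower bound on $H_k$.* The norm of a polynomial is at least its geometric mean on the unit circle. For $f_j$ that mean is $\max(|\cos\varphi_j|,|\sin\varphi_j|)\ge2^{-1/2}$. Also $\|e_d(\varphi_k)\|\ge2^{-(d-1)/2}$. Hence

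$$\sqrt{w_k}\ge2^{-n}\Big/\prod_{j\ne k}|\sin(\varphi_k-\varphi_j)|.$$

If $n/3$ of the angles lie within $\beta$ of a single angle modulo $\pi$, this gives $\sqrt W\ge2^{-n}(2\beta)^{1-n/3}$. That is impossible for a small enough $\beta=\beta(\Lambda)$. Apply this at the angles $0$ and $\pi/2$. It follows that at least $n/3$ of the numbers $\gamma_j=\sin2\varphi_j$ satisfy $|\gamma_j|\ge\sin2\beta$.

Rescale $b_k$ to $b=\prod_{j\ne k}f_j$. Pairing opposite points gives

$$|b(e^{i\vartheta})|^2=(1+\gamma_k\cos\vartheta)\prod(1-\gamma_j^2\cos^2\vartheta),$$

where the product is over the pairs that do not contain $p_k$. The term $\gamma_k\cos\vartheta$ contributes nothing to the mean. So $\|b\|^2$ is at least the mean of $|\sin\vartheta|^n$, which is at least $c/\sqrt n$.

Each coefficient of $b$ is bounded by the mean of $|b|$. Since $|b|\le\sqrt2\exp(-cn\cos^2\vartheta)$, this mean is at most $C/\sqrt n$. Thus every probability in our distribution is at most $C/\sqrt n$, and $H_k\ge\frac12\log_2n-O(1)$.

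*Upper bound on $H_k$.* Up to scale and a power of $z$, $b_k$ is a product of factors $z^2-p^2$ and at most one factor $z+p_k$. No cancellation occurs when this product is expanded. So the numbers $|b_{kj}|$ are proportional to the law of a sum of independent integer variables, with total variance at most $n$.

An integer variable of variance $V$ has entropy at most $\frac12\log_2(2\pi e(V+\frac1{12}))$ [20]. Moreover, the entropy of the law proportional to $|b_{kj}|^t$ is nonincreasing in $t>0$, since its derivative in nats is $-t$ times the variance of $\ln|b_{kj}|$. Passing from $t=1$ to $t=2$ proves the claim.

*The other transforms.* The claim already gives the lower bound on $\mathcal E$. For the upper bound, the kernel transform and all the multiplications contribute $O(W)$.

In the output transform, sum every row sequentially in the order $l+1,\dots,l+n$. By Theorem 2(a) the partial sums are $\approx\Phi_k-\Phi_l$. Averaged over $l$, their contribution is at most

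$$\frac1n\sum_{k,l=1}^n\|\Phi_k-\Phi_l\|^2+o(W)\le2\sum_{k=1}^n\|\Phi_k\|^2+o(W)\le(1+o(1))W.$$

Some $l$ does at least as well as the average. ∎

The last step uses no assumption on the points. For the output transform, plain sequential summation in a suitable cyclic shift of the sorted order is therefore always good.

### 6.2 Canonical Summation Order

In [1], row $q$ of $A^T$ has entries $p^q$, and the column of the point $\infty$ is $(0,\dots,0,1)^T$. The canonical order sums each row along a Huffman tree for the absolute values of these entries.

Huffman's algorithm can split a slowly growing geometric sequence into interleaved subsequences. The Toom-Cook summands alternate in sign, so a split by parity separates exactly those terms that should cancel.

**Theorem 5.** *Fix $r$ and let $K\to\infty$. Put $n=4K+4$ and $\theta=2^{1/(2(m-1))}$, and take the points*

$$\{0,\infty\}\cup\{\pm\theta^j:\ -K\le j\le K\}.$$

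*Then $W\le e^{O(n)}$. In the model of Section 3.1, the canonical order has $\mathcal E\ge cn^{3/2}W$, however ties are broken. Every tree evaluation on these points has $\mathcal E\le Cn^{3/2}W$.*

The proof is in Appendix B. These points include $0,\pm1,\infty$ and have both of the symmetries recommended in [1]. They are, however, clustered near $\pm1$ and are not chosen to make $W$ small. The theorem shows that the canonical order has no general guarantee, and it does not contradict the gains measured in [1].

## 7. Related Work

Lavin and Gray [2] brought Toom-Cook convolution to neural networks. The closest work to ours is that of Barabasz et al. [1], who introduced both the canonical order and the mixed-precision algorithm studied here. They give worst-case upper bounds and measurements. We know of no earlier lower bound over all summation orders for these transforms, nor of a working-precision evaluation proved to improve on their mixed-precision algorithm.

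Other work changes the matrices, by scaling [3], by choosing better points [4, 5], or by using moduli of higher degree and nesting [6, 7]. Theorem 3 holds for all real points, so it can be combined with any of these point selections. The exponential ill-conditioning of real Vandermonde matrices is classical, with sharp rates due to Beckermann [8], and the exponential growth in Lemma 2 is included only for completeness. The quantity $W$ is a sum-of-squares version of the growth factor of Dai and Lim [9].

Mean square analysis of summation orders goes back at least to Robertazzi and Schwartz [10] and Higham [11]. Kao and Wang [12] study optimal trees for known summands. Hallman and Ipsen [13] give probabilistic bounds for general trees, and Sao et al. [14] develop a second-moment theory of them. The link between trees, Huffman codes and entropy used in Theorem 4 is standard. What is new there is the estimate for Toom-Cook rows and the treatment of the output transform.

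Several ingredients come from other areas. Differences of coefficients [17] and the shaping of rounding errors [18] are established techniques in digital filtering. The positivity argument in Appendix A comes from Schoenberg's theory of Pólya frequency functions [16]. Lemma 1 uses Lorentz's representation with positive coefficients [19]. The interleaved structure of Huffman trees for geometric weights was described by Gallager and van Voorhis [15].

## 8. Conclusions

In the independent rounding model, and for a fixed kernel size, we have determined how much summation order can achieve. For symmetric points with at most exponential error, the best trees leave a factor $\frac12\log_2n+O(1)$ over the error of the general multiplications, and the canonical order can leave a factor of order $n^{3/2}$. Sharing work between neighbouring rows removes the logarithm. With FMA it brings the factor to at most $5/2+o(1)$, below the value $3$ of mixed precision.

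The results are asymptotic, and we have run no experiments. We make no claim about the size at which the chain algorithm overtakes the other methods. We also leave open the best constant between $1$ and $5/2$ that linear programs of this cost can guarantee.

## Appendix A. Proof of Theorem 2

**Step 1: an analytic version of the rows $b_k$.** Define

$$\chi_0(\varphi)=\frac{M(z)-\mu(\varphi)/\cos^n\varphi}{z\cos\varphi-\sin\varphi},\qquad \chi_\infty(\varphi)=\frac{M(z)-z^n\mu(\varphi)/\sin^n\varphi}{z\cos\varphi-\sin\varphi}.$$

These are polynomials in $z$ of degree less than $n$, and mirror images of each other. They are analytic in $\varphi$ where $\cos\varphi\ne0$ and $\sin\varphi\ne0$ respectively, and where defined they equal $b_k$ at $\varphi_k$.

When working near a real angle that is within $\pi/4$ of $\pi\mathbb Z$ we use $\chi=\chi_0$, and otherwise we use $\chi=\chi_\infty$. Within $3\tau$ of an odd multiple of $\pi/4$, the choice does not matter, because

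$$\frac{\|e_m\|\,\|\chi_0-\chi_\infty\|}{|\mu|}=\frac{\|e_m\|\,\|e_n\|}{|\sin\varphi\cos\varphi|^n}\le e^{O(n\tau)}. \tag{5}$$

This is negligible, since $n\tau=\ln^2n$ and $W\ge e^{cn}$.

We claim that, for $|\varphi-\varphi_k|\le2\tau$,

$$\|\chi(\varphi)-b_k\|\le C\tau n^{3/4}\|b_k\|+\zeta(\varphi),\qquad\text{with }\ \zeta\|e_m\|/|\mu|\ \text{ negligible.} \tag{6}$$

By symmetry take $\chi=\chi_0$. Put $t=\tan\varphi$ and $L=b_k\cos\varphi_k=M/(z-p_k)$. Then

$$\cos\varphi\;\chi_0(\varphi)=L(z)+(t-p_k)\frac{L(z)-L(t)}{z-t}.$$

For $z$ on the unit circle with $|z-t|\le1/n$, the quotient is at most $Cn\|L\|_\infty$ by Bernstein's inequality. Elsewhere on the circle it is at most $(\|L\|_\infty+|L(t)|)/|z-t|$. So its norm is at most $C\sqrt n(\|L\|_\infty+|L(t)|)$.

Lemma 1 now gives (6) with $\zeta=C\sqrt n\,|M(t)|$. Indeed, since $|t|\le1+O(\tau)$,

$$\zeta\|e_m\|/|\mu|=C\sqrt n\,\|e_m\|/|\cos\varphi|^n\le e^{O(n\tau)}.$$

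**Step 2: definition of $\Phi_k$ and proof of (a).** Let $Y$ be $\chi$, $e_r$ or $e_r\otimes\chi$ for the kernel, input or output sequence respectively. The function $F=e_m\otimes Y/\mu$ has residue $R_k$ at $\varphi_k$, and $F(\varphi+\pi)=\omega F(\varphi)$.

Let $\psi_k$ be the midpoint of gap $k$. Put $\Phi_k=0$ if the gap is long, and otherwise put

$$\Phi_k=\frac1{2\pi}\int_{-\tau}^{\tau}F(\psi_k+iy)\,dy.$$

Integrate $F$ around the following rectangle, which encloses only the pole $\varphi_k$. Its horizontal sides are at height $\pm\tau$. Each vertical side passes through the midpoint of the adjacent gap if that gap is short, and lies at distance $\tau$ from $\varphi_k$ if it is long.

By Lemmas 1 and 2 and (6), the horizontal sides and any side in a long gap give negligible integrals. By (5), a different choice of $\chi$ at the point and at the midpoint has a negligible effect. The residue theorem gives (a).

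**Step 3: replacing $e_m$ by exponentials.** Fix $k$. We claim that there are real numbers $\lambda_j$ such that $E(\varphi)=\big(e^{\lambda_j(\varphi-\varphi_k)}e_m(\varphi_k)_j\big)_j$ satisfies

$$\|e_m(\varphi)-E(\varphi)\|\le Cn\tau^2\|E(\varphi)\|\qquad(|\varphi-\varphi_k|\le2\tau). \tag{7}$$

If $\varphi_k$ is farther than $1/10$ from $\frac\pi2\mathbb Z$, the logarithm of each coordinate has second derivative $O(n)$, and (7) follows from Taylor's formula.

Otherwise assume by symmetry that $|\varphi_k|\le1/10$, and write $e_m(\varphi)=\cos^{m-1}\varphi\,(\tan^j\varphi)_j$. Taylor's formula applies in the same way to the scalar factor. The vector factor has norm at least one and derivative $O(1)$. So in this case (7) holds with *all $\lambda_j$ equal*.

**Step 4: a sign property.** For real $\lambda$, and real $\psi$ with $\mu(\psi)\ne0$, put

$$J(\psi,\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\lambda(\psi+iy-\varphi_k)}}{\mu(\psi+iy)}\,dy.$$

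For $0<v<\pi$, Euler's integral gives

$$\frac1{\sin(v+iy)}=\int_{\mathbb R}\frac{e^{(v+iy)\xi}}{1+e^{\pi\xi}}\,d\xi.$$

So $y\mapsto\mu(\psi)/\mu(\psi+iy)$ is a product of characteristic functions of probability laws. It is integrable, and hence its Fourier transform is nonnegative. Therefore $\mu(\psi)J(\psi,\lambda)\ge0$.

The residue theorem gives $J(\psi_k,\lambda)-J(\psi_{k-1},\lambda)=1/\mu'(\varphi_k)$. Both $\mu(\psi_k)$ and $-\mu(\psi_{k-1})$ have the sign of $\mu'(\varphi_k)$. It follows that

$$J(\psi_k,\lambda)=\alpha_k(\lambda)/\mu'(\varphi_k),\qquad 0\le\alpha_k(\lambda)\le1.$$

If gap $k$ is short, let $D_k=\operatorname{diag}(\alpha_k(\lambda_j))$, acting on the first tensor factor. Then

$$\frac1{2\pi}\int_{\mathbb R}\frac{E(\psi_k+iy)\otimes Y(\varphi_k)}{\mu(\psi_k+iy)}\,dy=D_kR_k. \tag{8}$$

If gap $k$ is long, put $D_k=0$.

**Step 5: comparing (8) with $\Phi_k$.** Let gap $k$ be short, of length $\ell$. We use two facts: $|\sin(v+iy)|^2=\sin^2v+\sinh^2y$, and $\ln|\sin|$ is concave between its zeros. Separating the two factors of $\mu$ that vanish at the ends of the gap, we obtain

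$$|\mu(\psi_k+iy)|\ge\frac{\sin^2(\ell/2)+y^2}{\sin\ell}\,\big|\mu'(\varphi_k)\mu'(\varphi_{k+1})\big|^{1/2}.$$

The norm $\|E(\psi_k+iy)\|$ does not depend on $y$. By Cauchy–Schwarz its square is at most $\|E(\varphi_k)\|\,\|E(\varphi_{k+1})\|$. Together with (7) this gives

$$\int_{\mathbb R}\frac{\|E(\psi_k+iy)\|}{|\mu(\psi_k+iy)|}\,dy\le C\sqrt{\|a_k\|\,\|a_{k+1}\|}. \tag{9}$$

For $|y|\ge\tau$, the same separation of factors gives $|\mu(\psi_k+iy)|\ge c(y/\tau)^2|\mu(\psi_k+i\tau)|$. By (7) and Lemma 2, this range contributes a negligible amount to (8).

For $|y|\le\tau$ we use (6), (7) and (9). Put $\eta=n\tau^2$ for the input sequence, which does not involve $\chi$, and $\eta=\tau n^{3/4}$ for the other two. By Lemma 1, the norms of the rows of $G$ and $B^T$ change by a factor $1+o(1)$ across the gap. We conclude that

$$\sigma_k\|\Phi_k-D_kR_k\|\le C\eta\big(\sqrt{w_k}+\sqrt{w_{k+1}}\big)+\text{a negligible term}. \tag{10}$$

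For a long gap (10) is trivial.

**Step 6: proof of (b).** By (a) and (10), the pair $\sigma_k(\Phi_{k-1},\Phi_k)$ differs from $\sigma_k((D_k-I)R_k,\,D_kR_k)$ by terms whose squared norms sum to $o(W)$. Since $D_k$ is diagonal with entries in $[0,1]$,

$$\|(D_k-I)R_k\|^2+\|D_kR_k\|^2\le\|R_k\|^2.$$

Hence

$$\sum_{k=1}^n\sigma_k^2\big(\|\Phi_{k-1}\|^2+\|\Phi_k\|^2\big)\le(1+o(1))W.$$

Whenever $\Phi_k\ne0$, Lemma 1 gives $\sigma_{k+1}=(1+o(1))\sigma_k$. So the two halves of this sum agree up to a factor $1+o(1)$, which proves (b).

**Step 7: proof of (c).** If some gap is long, label it as gap $-1$ and take $\alpha=1$. Then $Z$ is negligible by (a).

Otherwise at least $c/\tau$ of the angles lie in $[-1/10,1/10]$. Give the label $0$ to one of them for which $w_0+w_1\le C\tau W$. By Step 3, $D_0=\alpha I$ for a number $\alpha\in[0,1]$ common to the three sequences. By (10), $\|Z\|^2\le C\eta^2\tau W$.

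For the kernel and output sequences, $\sigma_k\le C$ and $n\eta^2\tau=n^{-1/2}\ln^6n$. For the input sequence, $\sigma_k^2\le Cn$ and $n^2\eta^2\tau=n^{-1}\ln^{10}n$. Both are $O(n^{-1/3})$. ∎

## Appendix B. Proof of Theorem 5

We study the last output, $q=m-1$. Put $\rho=\sqrt2$. In this row the points $\pm\theta^j$ have weight $\rho^j$, and we call them the leaves of *level $j$*. The point $\infty$ has weight $1$, and the point $0$ contributes no term.

**Step 1: the Huffman tree.** Huffman's algorithm repeatedly merges the two lightest items. The sequence of weights that it merges does not depend on how ties are broken.

Say that the algorithm is in *state $(w;d,d')$*, where $|d|,|d'|\le w/5$, if the remaining items are the leaves of weight at least $w$ and four internal nodes of weights

$$w,\qquad w+d,\qquad \rho w,\qquad \rho w+d'.$$

Suppose that $w=\rho^j\ne1$ and $j\le K$. The four lightest items are then the two leaves of level $j$ and the first two nodes. The next two merges combine these into nodes of weights $2w$ and $2w+d$. The new state is $(\rho w;d',d)$.

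In units of $\rho^{-K}$, the first twelve merges are

$$1{+}1,\quad \rho{+}\rho,\quad 2{+}2,\quad 2{+}2\rho,\quad 2\rho{+}2\rho,\quad 4{+}4,$$
$$4{+}(2{+}2\rho),\quad 4\rho{+}4\rho,\quad 4\rho{+}8,\quad 8{+}8,\quad (6{+}2\rho){+}8\rho,\quad 8\rho{+}8\rho.$$

In these units they lead to the state $(16;\,4\rho-8,\,6-6\rho)$. So in the original units the algorithm reaches a state $(1;d,d')$ in which $d$ and $d'$ are negative and $O(\rho^{-K})$.

Here the leaf $\infty$ enters. The next nine merges are

$$(1{+}d){+}1,\quad 1{+}1,\quad 1{+}(\rho{+}d'),\quad \rho{+}\rho,\quad \rho{+}(2{+}d),$$
$$2{+}2,\quad 2{+}(1{+}\rho{+}d'),\quad 2\rho{+}2\rho,\quad 2\rho{+}(2{+}\rho{+}d).$$

They lead to the state $(4;\,\rho-1+d',\,2-\rho+d)$. Induction now gives the following.

> $(*)$ For $4\le j\le K$, the first two nodes of the state with $w=\rho^j$ together contain all leaves of the levels $l$ with $4\le l<j$ and $l\equiv j\pmod2$. They contain no other leaf of level at least $4$.

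These nodes are different for different $j$.

**Step 2: the sizes of the summands.** Put

$$t_j=\theta^{2j},\qquad Q(t)=\prod_{|j|\le K}(t-t_j),\qquad P(z)=zQ(z^2),\qquad \nu_j=\frac{\theta^{(q-2)j}}{|Q'(t_j)|}.$$

Note that $t_{\pm K}\to2^{\pm1/4}$. In particular $\nu_0\ge1$. The summand of $s_q$ belonging to $p=\pm\theta^j$ is the bilinear form with matrix

$$v_p=\frac{p^q}{2t_jQ'(t_j)}\;(1,p,\dots,p^{r-1})\otimes\frac{P(z)}{z-p}.$$

The summand belonging to $\infty$ has norm $\|P\|$, and this point contributes $\|P\|^2$ to $W$.

On the unit circle, both $|P/(z^2-t_j)|^2$ and $|z^2-t_j|^2$ increase with $-\operatorname{Re}z^2$. Chebyshev's integral inequality therefore gives $\|P/(z^2-t_j)\|\le\|P\|$. Hence

$$\|v_p\|\le C\nu_j\|P\|. \tag{11}$$

For a lower bound, project $v_p$ orthogonally onto the kernel coordinate $h_0$ and onto the powers of $z$ that have the parity of $q$. For both signs of $p$ the result is

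$$\frac{(-1)^{K-j}\nu_j}{2}\cdot\frac{P(z)}{z^2-t_j}\cdot\begin{cases}z,&q\text{ even},\\ \theta^j,&q\text{ odd}.\end{cases}$$

For $j\ge1$ and $|z|=1$ we have $\operatorname{Re}\frac1{t_j-z^2}\ge\frac1{1+t_j}\ge\frac13$. So any set $I$ of leaves whose levels $j(p)$ are positive and of one parity satisfies

$$\Big\|\sum_{p\in I}v_p\Big\|\ge\frac{\|P\|}6\sum_{p\in I}\nu_{j(p)}. \tag{12}$$

Since the $t_j$ form a geometric sequence,

$$\frac{\nu_{j+1}}{\nu_j}=\theta^{2-r}\,\frac{t_K-t_j}{t_j-t_{-K-1}}\qquad(-K\le j<K).$$

The logarithm of this ratio decreases by at least $c/n$ at each step, and by at most $C/n$ when $|j|\le K/2$. It changes sign at an index $j_*=(\xi+o(1))K$, where

$$2^{\xi/4}=\tfrac12\big(2^{1/4}+2^{-1/4}\big),\qquad \xi=0.086\ldots$$

With $\nu_*=\max_j\nu_j$, it follows that

$$\nu_j\le C\nu_*e^{-c(j-j_*)^2/n}\ \text{ for all }j,\qquad \nu_j\ge c\nu_*\ \text{ for }|j-j_*|\le\sqrt n. \tag{13}$$

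For $j\ge0$, the point $p=\pm\theta^j$ contributes to $W$ the amount

$$\|v_p\|^2\sum_{l=0}^q\theta^{-2jl}\le\frac{Cn}{1+j}\|v_p\|^2.$$

Reciprocal points contribute equally, by mirror symmetry. Put $U=\nu_*\|P\|$. Then (11)–(13) give

$$c\sqrt n\,U^2\le W\le C\sqrt n\,U^2,\qquad \sum_k\sqrt{w_k}\le C\sqrt n\,U. \tag{14}$$

Finally, $|t_j-t_l|\ge c|j-l|/n$ gives $|Q'(t_j)|\ge(c/n)^{2K}(K!)^2\ge e^{-O(n)}$. Since $\theta^{qK}$ and $\|P\|$ are at most $e^{O(n)}$, we get $W\le e^{O(n)}$.

**Step 3: the error.** Let $K/2\le j\le K$, and add the values of the two nodes in $(*)$. By (12) and (13), the leaves of level at least $4$ give a sum of norm at least $c\sqrt n\,U$. By (11), (13) and $\nu_0\ge1$, all the remaining leaves, including $\infty$, have total norm at most $Cne^{-cn}U$.

So at least one of the two nodes contributes $cnU^2$ to (2). Summing over $j$ and using (14),

$$\mathcal E\ge cn^2U^2\ge cn^{3/2}W.$$

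Conversely, in any tree evaluation the kernel transform, the input transform and the general multiplications contribute $O(nW)$. Each output tree has fewer than $2n$ nodes. By Minkowski's inequality the output transform contributes at most $2n(\sum_k\sqrt{w_k})^2$, which is at most $Cn^{3/2}W$ by (14). ∎
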